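# Exact Minimax Bounds for Randomized Rollout with Finitely Many Actions in Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic shortest path problems with nonnegative costs, a bounded optimal value function, and at most $m\ge2$ actions per state. The controller has an approximate value function with a known uniform error bound $\varepsilon$ and can inspect the model $\ell$ steps ahead. We determine the smallest worst-case loss per step over all such controllers, allowing randomization and unlimited memory. Up to an additive constant in the total cost, it equals $2\varepsilon/(\ell+\frac1{m-1})$, and an explicit controller with $\ell+2$ memory states attains it. For unit costs, the known error threshold $1/2$ of greedy rollout becomes $\frac12(\ell+\frac1{m-1})$. If all optimal expected hitting times are at most $H$ and the number of states is unrestricted, the minimax expected hitting time is linear in $H$ below this threshold, quadratic at it, and exponential above it. We find the linear coefficient for every $\ell$ and the exponential rate for $\ell=1$.

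## 1. Introduction

Rollout turns an approximation $V$ of the optimal value function $V^*$ into a policy by acting greedily with respect to $V$. In an undiscounted problem, its errors accumulate until the time $\tau$ at which the terminal state is reached. Hansson and Wahlberg [1] show that $\|V-V^*\|_\infty\le\varepsilon$ limits the loss of a proper rollout policy to $2\varepsilon\,\mathbb E[\tau]$. For unit costs and $\varepsilon<1/2$, they obtain $\mathbb E[\tau]\le V^*(x)/(1-2\varepsilon)$. Their examples show that greedy rollout allows no improvement of the constants $2$ and $1/2$.

We ask how much of this limitation is due to the greedy rule and how much to the information in $V$. To make the question precise, we allow every controller that sees $V$ and the model within $\ell$ steps of the states it visits.

Our main result identifies the optimal replacement for $2\varepsilon$. With at most $m$ actions per state, bounded $V^*$, and known $\varepsilon$, it is

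$$
\rho=\frac{2\varepsilon}{\ell+\frac1{m-1}} .
$$

Theorem 1 gives a controller whose loss is at most $\rho\,\mathbb E[\tau]+\rho/(m-1)$. Theorem 2 shows that no controller guarantees a smaller coefficient of $\mathbb E[\tau]$, whatever additive constant is allowed. Deterministic controllers achieve $2\varepsilon/\ell$ and no better. In the worst case, randomization is therefore worth exactly $1/(m-1)$ additional steps of lookahead.

For unit costs, Theorem 3 shows that $\rho=1$ separates linear from exponential minimax hitting times, with quadratic growth at the boundary. With two actions and one-step lookahead, for example, the threshold on $\varepsilon$ moves from $1/2$ to $1$.

The difficulty is to combine lookahead with randomization. The deterministic bound comes from carrying a plan through to its end, whereas a random action abandons the plan. Our controller holds a plan in reserve and keeps randomizing only while it can replace that plan at no cost.

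## 2. Problem setup and local controllers

The state space $\mathcal X$ is countable and contains an absorbing, cost-free state $t$. Every other state has actions $1,\dots,m$, where $m\ge2$. States with fewer actions are covered by repeating an action. Action $a$ at $x$ costs $f(x,a)\in[0,\infty)$, and $P_aG(x)$ denotes the expected value of a function $G$ at the next state.

For a controller started at $x_0=x$ and applying actions $u_k$, put

$$
\tau=\inf\{k\ge0:x_k=t\},\qquad J(x)=\mathbb E\Big[\sum_{k<\tau}f(x_k,u_k)\Big].
$$

As in [1], the controller is *proper from $x$* if $\tau<\infty$ almost surely and $J(x)<\infty$. The optimal cost with full knowledge of the problem is $V^*(x)\ge0$.

**Assumption 1 (Instances).** The functions $V$ and $V^*$ are bounded and vanish at $t$, $\|V-V^*\|_\infty\le\varepsilon$, and

$$
V^*(x)=\min_a\{f(x,a)+P_aV^*(x)\},\qquad x\ne t. \tag{1}
$$

An *instance* is a problem together with a function $V$ satisfying this assumption. An action attaining the minimum in (1) is called optimal.

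Fix $\ell\ge1$ and $\varepsilon>0$. The *view* at $x$ consists of the costs and transition laws at all states reachable from $x$ in fewer than $\ell$ steps, and the values of $V$ at all states reachable in at most $\ell$ steps. The terminal state is recognizable in a view.

A *local controller* knows $m$, $\ell$, and $\varepsilon$. It chooses each action from its past actions, the states visited so far, their views, and private random numbers. Its memory and computation are unrestricted. The greedy rollout policy of [1] is a local controller with $\ell=1$.

Throughout, we use

$$
\gamma=\frac{2\varepsilon}{(m-1)\ell+1},\qquad \rho=(m-1)\gamma ,
$$

which satisfy

$$
2\varepsilon-\ell\rho=\gamma,\qquad 2\varepsilon-(\ell-1)\rho=m\gamma. \tag{2}
$$

We write $y_+=\max\{y,0\}$. Positive constants $c,C$ and constants in asymptotic notation depend only on $m$, $\ell$, and $\varepsilon$.

## 3. Relation to earlier bounds

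### 3.1 Greedy and multistep policies

The factor-two estimate for greedy policies is classical in discounted problems [2]. The closest work to ours is [1], from which we take the hitting-time formulation and the use of positive costs to establish properness. Its sharpness results concern the greedy policy only.

The benefit of executing a whole plan is also known. Efroni, Ghavamzadeh, and Mannor [3] use blocks of $\ell$ steps in finite-horizon planning and obtain an asymptotic loss of $2\varepsilon/\ell$ per step when value updates have error $\varepsilon$. In online optimization, Lin et al. [4] show that averaged fixed-horizon plans improve with the prediction window, while receding-horizon control need not. We treat $2\varepsilon/\ell$ as the baseline. Remark 1 derives it in our setting.

### 3.2 Randomized decisions

For a single decision with interval-valued costs, randomized minimax-regret rules were studied by Manski [5] and Stoye [6]. Our coefficient for $\ell=1$, namely $2\varepsilon(1-1/m)$, is the worst-case value of that one-shot problem. The contributions here are the coefficient for $\ell\ge2$ and the hitting-time laws.

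One branch of our selection rule makes probabilities inversely proportional to scores. This device comes from contextual bandits [7, 8]. Our lower bound uses the standard method of averaging over random instances [9].

### 3.3 Heuristic search

Acting on a bounded local view is the model of real-time search [10]. Recent work treats greedy best-first search [11] and policy improvement [12] under probabilistic models of evaluation error. Here the error is arbitrary within its bound. Table 1 lists the directly comparable guarantees.

**Table 1. Guarantees under a uniform error bound.**

| Controller | Coefficient of $\mathbb E[\tau]$ | Threshold on $\varepsilon$ for unit costs |
|---|---|---|
| Greedy rollout [1] | $2\varepsilon$ | $1/2$ |
| Plans executed in blocks ([3], Remark 1) | $2\varepsilon/\ell$ | $\ell/2$ |
| Best local controller (this paper) | $2\varepsilon/(\ell+\frac1{m-1})$ | $\frac12(\ell+\frac1{m-1})$ |

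## 4. Reserve plans and the cost bound

We subtract the allowance $\rho$ from each nonterminal stage cost and use an upper estimate of $V^*$ as terminal cost. Set $Z_j(t)=0$ and, for $x\neq t$,

$$
Z_0(x)=V(x)+\varepsilon,\qquad
Z_j(x)=\min_a\{f(x,a)-\rho+P_aZ_{j-1}(x)\},\quad 1\le j\le\ell. \tag{3}
$$

Thus $Z_j$ is the value of the best $j$-step feedback plan.

**Lemma 1 (Plan values).** We have $Z_0\ge V^*$ and

$$
-j\rho\le Z_j\le V^*+2\varepsilon-j\rho,\qquad 0\le j\le \ell .
$$

*Proof.* The claims for $j=0$ follow from Assumption 1 and $V^*\ge0$. At $t$, the inequalities hold because $\ell\rho\le2\varepsilon$. At other states they follow by induction, using $f\ge0$ for the lower bound and an optimal action in (3) for the upper bound. ∎

Write

$$
Z=Z_{\ell-1},\qquad d=V^*+m\gamma-Z .
$$

Lemma 1 and (2) give $Z_\ell\le V^*+\gamma$ and $d\ge0$. At a nonterminal state $x$, put

$$
z_a=f(x,a)-\rho+P_aZ(x),\qquad d_a=P_ad(x)\ge0 .
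$$

The view at $x$ determines all $Z_j(x)$ and $z_a$. The function $d$ is unknown to the controller and appears only in the analysis. By (1), every optimal action $b$ satisfies

$$
z_b+d_b=V^*(x)+\gamma. \tag{4}
$$

### 4.1 The selection rule

Given a *reference value* $r$, define

$$
s_a=z_a-r,\qquad g_a=(2\gamma-s_a)_+ .
$$

The rule selects action $a$ with probability $p_a$ and *declines* with probability $p_0=1-\sum_{a=1}^m p_a$. There are three mutually exclusive cases.

- **(a)** If $\min_as_a\le0$, select a minimizer of $s_a$.
- **(b)** If $\min_as_a>0$ and $\sum_ag_a>\gamma/2$, set $p_a=h/s_a$ when $g_a>0$ and $p_a=0$ otherwise. Choose $h$ so that these probabilities sum to one.
- **(c)** If $\sum_ag_a\le\gamma/2$, set $p_a=g_a/\gamma$.

The rule can decline only in case (c), where $p_0\ge1/2$.

**Lemma 2 (Selection inequality).** Suppose $\delta\ge0$ and $s_b+d_b\le\gamma+\delta$ for some action $b$. Then

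$$
p_0m\gamma+\sum_{a=1}^mp_a\big(s_a-m(\gamma-d_a)_+\big)\le m\min\{\delta,\gamma\}. \tag{5}
$$

If $\delta=0$, case (c) does not occur. In cases (a) and (b),

$$
\sum_ap_as_a\le2\gamma-\frac{\gamma}{2m^2}. \tag{6}
$$

*Proof.* Let $\Lambda$ be the left side of (5). Every action with $p_a>0$ has $s_a<2\gamma\le m\gamma$. Hence $\Lambda\le m\gamma$, which proves (5) for $\delta\ge\gamma$.

Now let $\delta<\gamma$. Then

$$
g_b\ge\gamma-\delta+d_b>0 .
$$

For $\delta=0$, this excludes case (c). In case (a), $\Lambda\le0$. In case (b), we have $\sum_ap_as_a\le mh$ and $p_bs_b=h$, so

$$
\Lambda\le mh-mp_b(\gamma-d_b)\le mh-mp_b(s_b-\delta)\le m\delta .
$$

In case (c), we have $p_b(\gamma-d_b)\ge g_b-d_b\ge\gamma-\delta$, so

$$
\Lambda\le m\gamma-m(\gamma-\delta)=m\delta .
$$

Inequality (6) is immediate in case (a). In case (b), an action with the smallest score has $p_a\ge1/m$ and $g_a\ge\gamma/(2m)$. Since $\sum_ap_as_a=2\gamma-\sum_ap_ag_a$, (6) follows. ∎

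### 4.2 The controller

The *reserve-plan controller* stores a mode in $\{0,1,\dots,\ell,\star\}$ and starts in mode $\ell$. At a nonterminal state $x$, it makes the following *move*.

- **Mode $j\in\{1,\dots,\ell\}$.** Apply an action attaining the minimum that defines $Z_j(x)$, and enter mode $j-1$.
- **Mode $0$.** Run the selection rule with $r=Z_0(x)$, apply the selected action, and enter mode $\star$.
- **Mode $\star$.** Run the rule with $r=Z(x)-m\gamma$. If it selects an action, apply it and remain in mode $\star$. If it declines, *switch* to mode $\ell-1$ at the same state.

A switch takes no time and is always followed by an action. It starts the execution of the $(\ell-1)$-step plan held in reserve. In mode $0$, (4) and $Z_0\ge V^*$ give $s_b+d_b\le\gamma$, so the rule cannot decline there. The controller is thus well defined and local.

Define the potential

$$
\Phi(x,j)=Z_j(x),\qquad \Phi(x,\star)=Z(x)-m\big(\gamma-d(x)\big)_+ .
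$$

It is bounded. It also vanishes at $t$ in every mode, because $d(t)=m\gamma$.

**Lemma 3 (Drift).** Charge $f(x,a)-\rho$ for an action and zero for a switch. For every move, the conditional expectation of the charge plus the new potential is at most the current potential.

*Proof.* In modes $1,\dots,\ell$, equality holds by (3). In modes $0$ and $\star$, Jensen's inequality gives

$$
f(x,a)-\rho+P_a\Phi(\cdot,\star)(x)\le r+s_a-m(\gamma-d_a)_+ . \tag{7}
$$

In mode $0$, Lemma 2 with $\delta=0$ bounds the average of (7) by $r=\Phi(x,0)$.

In mode $\star$, (4) gives $s_b+d_b=\gamma+d(x)$, and a switch produces the potential $Z(x)=r+m\gamma$. Lemma 2 with $\delta=d(x)$ therefore bounds the expectation by

$$
r+m\min\{d(x),\gamma\}=\Phi(x,\star).\qquad ∎
$$

**Theorem 1 (Cost bound).** On every instance and from every initial state $x$, the reserve-plan controller satisfies

$$
J(x)-V^*(x)\le\rho\,\mathbb E[\tau]+\gamma. \tag{8}
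$$

*Proof.* Let $i_k$ be the mode on arrival at $x_k$. Each time step consists of one or two moves, so Lemma 3 gives, on $\{k<\tau\}$,

$$
\mathbb E\big[f(x_k,u_k)-\rho+\Phi(x_{k+1},i_{k+1})\,\big|\,x_k,i_k\big]\le\Phi(x_k,i_k).
$$

Sum up to $\sigma_n=\min\{\tau,n\}$ and use $\Phi(x,\ell)\le V^*(x)+\gamma$:

$$
\mathbb E\Big[\sum_{k<\sigma_n}f(x_k,u_k)\Big]
\le V^*(x)+\gamma+\rho\,\mathbb E[\sigma_n]-\mathbb E[\Phi(x_{\sigma_n},i_{\sigma_n})]. \tag{9}
$$

If $\mathbb E[\tau]=\infty$, (8) is trivial. Otherwise the last term tends to zero by dominated convergence, and monotone convergence gives (8). ∎

## 5. Properness under positive costs

The stopped inequality (9) does not assume termination, so it can be used to prove it.

**Corollary 1 (Properness).** Suppose $f(y,a)\ge c_{\min}>\rho$ for all $y\ne t$ and all $a$. Then the reserve-plan controller is proper from every $x$, and

$$
\mathbb E[\tau]\le\frac{V^*(x)+\gamma}{c_{\min}-\rho},\qquad
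J(x)\le\frac{c_{\min}}{c_{\min}-\rho}\big(V^*(x)+\gamma\big).
$$

*Proof.* By (9), $(c_{\min}-\rho)\mathbb E[\sigma_n]\le V^*(x)+\gamma+\|\Phi\|_\infty$ for every $n$. Thus $\mathbb E[\tau]<\infty$. Both bounds now follow from $c_{\min}\mathbb E[\tau]\le J(x)$ and (8). ∎

For unit costs, the hypothesis is $\varepsilon<\frac12(\ell+\frac1{m-1})$. The following extension of [1, Example 1] shows that lengthening the horizon of ordinary rollout does not give this improvement.

**Example 1 (Receding horizon).** Take a unit-cost chain $c_0\to c_1\to\dots\to c_\ell\to t$, with an additional action "stay" at $c_0$. Then $V^*(c_i)=\ell+1-i$. Let $V=V^*+\varepsilon$ at $c_\ell$ and $V=V^*-\varepsilon$ at the other chain states.

With terminal cost $V$, the only $\ell$-step plan that leaves $c_0$ immediately has value $\ell+1+\varepsilon$. Staying once and then advancing has value $\ell+2-\varepsilon$. If $\varepsilon>1/2$, a controller that always applies the first action of the best plan never leaves $c_0$, however large $\ell$ is.

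## 6. Tightness over all local controllers

We construct unit-cost trees in which a wrong action adds $2\varepsilon$ to the remaining time but cannot be detected within the view.

Fix $H\ge\ell+1+2\varepsilon$ and an integer $N\ge1$. States are words $w$ over $\{1,\dots,m\}$, and the initial state is the empty word. Give each word of length less than $N$ a label $b_w\in\{1,\dots,m\}$. Starting from height $v(\emptyset)=H$, define the tree recursively.

- A word $w$ is *active* if $|w|<N$, $\ell+1\le v(w)\le H+1-2\varepsilon$, and none of its last $\ell-1$ letters is a mistake.
- A letter $a$ appended to $w$ is a *mistake* if $w$ is active and $a\ne b_w$.
- If $v(w)\ge2$, action $a$ leads to $wa$. Its height is $v(w)-1+2\varepsilon$ if $a$ is a mistake, and $v(w)-1$ otherwise.
- If $v(w)<2$, then $w$ is a leaf. Every action leads to $t$ with probability $1/v(w)$ and otherwise stays at $w$.

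The tree is finite, all heights lie in $[1,H]$, and every controller is proper. Backward induction from the leaves gives $V^*=v$.

Set $V(w)=v(w)-\varepsilon$ if one of the last $\ell$ letters of $w$ is a mistake, and $V(w)=v(w)+\varepsilon$ otherwise. Any $\ell$ consecutive letters contain at most one mistake. Consequently,

$$
V(w)=H-|w|+\varepsilon+2\varepsilon\,n(w), \tag{10}
$$

where $n(w)$ counts the mistakes that precede the last $\ell$ letters.

We compare the heights with a random walk started at $S_0=H$. Call $\{S>H+1-2\varepsilon\}$ the *upper zone*. There, the walk decreases by one in a step of duration one. Elsewhere,

$$
(\text{increment},\text{duration})=
\begin{cases}
(-1,\ 1)&\text{with probability }1/m,\\
(2\varepsilon-\ell,\ \ell)&\text{with probability }1-1/m.
\end{cases} \tag{11}
$$

Stop at the first index $\nu$ with $S_\nu<\ell+1$, and let $D\ge\nu$ be the total duration. The walk never exceeds $H$, and $\lceil H\rceil$ consecutive unit decrements stop it. Hence $\mathbb E[\nu]<\infty$.

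**Lemma 4 (Reduction to the walk).** For every local controller, the supremum of $\mathbb E[\tau]$ over $N$ and the labels is at least $\mathbb E[D]$.

*Proof.* If $v(w)\ge\ell+1$, the view at $w$ is a complete $m$-ary tree of depth $\ell$. By (10), the values of $V$ in this view depend only on the mistakes among the letters of $w$. The view is therefore determined by $w$ and the labels of its proper prefixes.

Draw the labels independently and uniformly. Suppose the controller reaches an active word $w$. Heights can rise only at active words, so every prefix of $w$ has height at least $\ell+1$. The history, including the action chosen at $w$, thus depends only on the controller's random numbers and the labels of proper prefixes of $w$. Conditionally on these, $b_w$ is uniform, and the action is a mistake with probability $1-1/m$.

After a mistake, each of the next $\ell-1$ steps lowers the height by one. Until time $N$, the heights at words with no mistake among their last $\ell-1$ letters therefore follow the walk, with the stated durations. The average of $\mathbb E[\tau]$ over labels is at least $\mathbb E[\min\{D,N\}]$. Some labeling attains at least this average. Now let $N\to\infty$. ∎

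Whenever $2\varepsilon>j+\frac1{m-1}$, let $\theta_j$ be the positive solution of

$$
e^{\theta}+(m-1)e^{-(2\varepsilon-j)\theta}=m. \tag{12}
$$

It exists and is unique: the left side is strictly convex, tends to infinity, and has value $m$ and negative derivative at zero.

**Lemma 5 (Duration of the walk).** We have

$$
\mathbb E[D]\ge
\begin{cases}
H/(1-\rho)-C,&\rho<1,\\
(H-\ell-1)^2/(4\varepsilon),&\rho=1,\\
e^{-2\varepsilon\theta_\ell}\big(e^{\theta_\ell(H-\ell-1)}-1\big),&\rho>1.
\end{cases}
$$

*Proof.* A step of type (11) has mean duration $\mu=((m-1)\ell+1)/m$ and mean increment $(\rho-1)\mu$. Optional stopping applies below because increments are bounded and $\mathbb E[\nu]<\infty$.

*Case $\rho<1$.* A visit to the upper zone lasts at most $\lceil2\varepsilon\rceil$ steps. An unrestricted walk with increments (11) has negative drift, so with some probability $q>0$ it never exceeds its starting level. The expected number of steps in the zone is therefore at most $\lceil2\varepsilon\rceil/q$, independently of $H$.

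The position plus $(1-\rho)$ times the elapsed duration has drift zero outside the zone and drift $-\rho$ inside it. Hence

$$
\mathbb E[S_\nu]+(1-\rho)\mathbb E[D]\ge H-\rho\lceil2\varepsilon\rceil/q .
$$

The claim follows from $S_\nu<\ell+1$.

*Case $\rho=1$.* The increments (11) have mean zero and variance $1/(m-1)\le4\varepsilon$. In the upper zone, $H-S+1<2\varepsilon$. Thus $(H-S_n)^2$ has drift at most $4\varepsilon$ everywhere, and $(H-\ell-1)^2\le4\varepsilon\,\mathbb E[\nu]$.

*Case $\rho>1$.* By (12), $e^{\theta_\ell(H-S_n)}$ has drift zero outside the zone. Inside, its increment is at most $e^{2\varepsilon\theta_\ell}$. Hence $e^{\theta_\ell(H-\ell-1)}-1\le e^{2\varepsilon\theta_\ell}\,\mathbb E[\nu]$. ∎

**Theorem 2 (Optimality of the coefficient).** Fix $m\ge2$, $\ell\ge1$, and $\varepsilon>0$. For every local controller, every $\rho'<\rho$, and every $K\in\mathbb R$, there is a finite instance with deterministic transitions, on which all controllers are proper, and an initial state $x$ such that

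$$
J(x)-V^*(x)>\rho'\,\mathbb E[\tau]+K .
$$

*Proof.* Build the trees with error bound $1/2$ and integer $H$. All leaves have height one, so the transitions are deterministic. Multiply the costs and $V$ by $2\varepsilon$ to obtain instances with error bound $\varepsilon$. The given controller induces a local controller on the unscaled trees, whose coefficient is $\rho_0=\rho/(2\varepsilon)<1$.

By Lemmas 4 and 5, some tree has $\mathbb E[\tau]\ge H/(1-\rho_0)-C$. On its scaled version,

$$
J(x)-V^*(x)=2\varepsilon\big(\mathbb E[\tau]-H\big)\ge\rho\,\mathbb E[\tau]-2\varepsilon C .
$$

Since $\mathbb E[\tau]\ge H$, the claim holds for large $H$. ∎

**Remark 1 (Deterministic controllers).** Replace $\rho$ by $2\varepsilon/\ell$ in (3). The proof of Lemma 1 then gives $Z_\ell\le V^*\le Z_0$. Cycling through modes $\ell,\dots,1$ yields $J-V^*\le(2\varepsilon/\ell)\mathbb E[\tau]$ by the proof of Theorem 1.

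Conversely, the first paragraph of the proof of Lemma 4 lets us choose labels along the trajectory so that a deterministic controller makes a mistake at every active word. On the trees of Theorem 2, it then loses $2\varepsilon$ every $\ell$ steps until the final descent. For unit costs and $\varepsilon\ge\ell/2$, the same choice forces $\tau\ge N$ for arbitrary $N$, with $H$ fixed.

## 7. Minimum expected hitting time and the three regimes

Let all nonterminal costs equal one. Define

$$
M(H)=\inf_{\text{local controllers}}\ \sup\ \mathbb E[\tau],
$$

where the supremum is over unit-cost instances with $\|V^*\|_\infty\le H$ and over their initial states. Put

$$
\varepsilon_c=\frac12\Big(\ell+\frac1{m-1}\Big),
$$

so that $\rho=\varepsilon/\varepsilon_c$.

**Theorem 3 (Minimax hitting time).** Fix $m\ge2$, $\ell\ge1$, and $\varepsilon>0$. As $H\to\infty$:

1. If $\varepsilon<\varepsilon_c$, then $M(H)=\dfrac{H}{1-\varepsilon/\varepsilon_c}+O(1)$.
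2. If $\varepsilon=\varepsilon_c$, then $M(H)=\Theta(H^2)$.
3. If $\varepsilon>\varepsilon_c$, then $ce^{\theta_\ell H}\le M(H)\le Ce^{\theta_1H}$. In particular, $M(H)=\Theta(e^{\theta_1H})$ for $\ell=1$.

The upper bounds are attained by controllers that do not know $H$.

*Proof.* Lemmas 4 and 5 give the lower bounds. Corollary 1 with $c_{\min}=1$ gives the first upper bound. The other two are Propositions 1 and 2 below. ∎

### 7.1 At the threshold

When $\rho=1$, all charges in Lemma 3 vanish and $\Phi$ is a supermartingale. This does not imply termination, because $\Phi$ could remain constant. We modify the controller to force fluctuations without creating positive drift.

**Proposition 1 (Quadratic upper bound).** If $\varepsilon=\varepsilon_c$, one local controller satisfies $\mathbb E[\tau]\le CH^2$ for every $H\ge1$ and every unit-cost instance with $\|V^*\|_\infty\le H$.

*Proof.* Set

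$$
\xi=\frac{\gamma}{9m^2},\qquad m'=\frac{m\gamma}{\gamma+\xi},\qquad \eta=\Big(1-\frac1{m'}\Big)\xi .
$$

Then $\xi/3\le\eta\le\xi$, $m-m'\le m\xi/\gamma$, and $3m\xi^2/\gamma\le\eta/2$.

*Modification.* In mode $0$, let $s_{\min}=\min_as_a$. If $|s_{\min}|>\eta/2$, proceed as before. Otherwise select among all actions with probabilities $p_a=h/(s_a+\eta)$, where $h$ normalizes the sum, and enter a new mode $\circ$.

In mode $\circ$, run the selection rule with $r=Z(x)-m\gamma+\xi$. If it selects an action, apply it and enter mode $\star$. If it declines, switch to mode $\ell-1$. Define

$$
\Phi(x,\circ)=Z(x)+\min\{m\xi^2/\gamma,\ \xi-m\gamma+m'd(x)\}. \tag{13}
$$

Below, $\Phi'$ is the potential after a move, $\Delta\Phi=\Phi'-\Phi$, and expectations for a single move are conditional on the past.

*Drift in mode $\circ$.* Since $\Phi(\cdot,\star)\le Z$ and $m\ge2$,

$$
\mathbb E[\Phi']-Z(x)\le\sum_ap_a(s_a-2\gamma+\xi).
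$$

In cases (a) and (b), the right side is negative by (6). In case (c), it equals $\sum_ag_a(\xi-g_a)/\gamma\le m\xi^2/\gamma$.

For a second bound, note that a switch produces potential at most $r+m\gamma$. Equations (4) and (7), and Lemma 2 with $\delta=(d(x)-\xi)_+$, give

$$
\mathbb E[\Phi']\le r+m\min\{(d(x)-\xi)_+,\gamma\}\le r+m'd(x).
$$

The last step uses $\min\{(y-\xi)_+,\gamma\}\le\gamma y/(\gamma+\xi)$ for $y\ge0$. Together, the two bounds give $\mathbb E[\Phi']\le\Phi(x,\circ)$.

*Moves in mode $0$.* Let $b$ be optimal, so that $d_b\le\gamma-s_b$.

Suppose first that $|s_{\min}|\le\eta/2$. Then $h\le s_{\min}+\eta\le2\xi$, $\sum_ap_as_a=mh-\eta$, and

$$
\xi-m\gamma+m'd_b\le-m'(s_b+\eta).
$$

Use the second term of the minimum in (13) after action $b$, and the first term after every other action. This gives

$$
\mathbb E[\Delta\Phi]\le mh-\eta+\frac{m\xi^2}{\gamma}-m'h
\le-\eta+\frac{3m\xi^2}{\gamma}\le-\frac\eta2 .
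$$

If $s_{\min}<-\eta/2$, case (a) and (7) also give $\mathbb E[\Delta\Phi]\le-\eta/2$.

If $s_{\min}>\eta/2$, case (b) applies, and $\mathbb E[\Delta\Phi]\le0$ by Lemma 3. Here $h\ge s_{\min}/m$ and $s_b\le\gamma$, so $p_b\ge\eta/(2m\gamma)$. Conditionally on selecting $b$, (7) bounds the mean of $\Delta\Phi$ by

$$
s_b-m(\gamma-d_b)\le-(m-1)s_b\le-\eta/2 .
$$

Thus $\Phi$ remains a supermartingale, and Jensen's inequality gives $\mathbb E[(\Delta\Phi)^2]\ge c$ for every move in mode $0$.

*Counting moves.* Consider the first $n$ moves, stopping earlier if $t$ is reached. Let $n_0$ count those in mode $0$. By Lemma 1, $|\Phi|\le B$ with $B=H+C$. For every move,

$$
\mathbb E[(B-\Phi')^2]-(B-\Phi)^2\ge\mathbb E[(\Delta\Phi)^2].
$$

Summation gives $c\,\mathbb E[n_0]\le4B^2$.

There are at most $\ell(n_0+1)$ moves in modes $1,\dots,\ell,\circ$, and at most $n_0$ switches. A move in mode $\star$ under case (c) is a switch with probability at least $1/2$, so the expected number of such moves is at most $2\mathbb E[n_0]$. All the moves counted so far therefore have expected number $O(H^2)$.

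Let $n_\star$ count the remaining moves, which are those in mode $\star$ under cases (a) and (b). Define $\Psi=\Phi$, except that $\Psi(x,\star)=Z(x)$. Since $0\le\Psi-\Phi\le m\gamma$, the drift of $\Psi$ is at most $m\gamma$ on every move. On the moves counted by $n_\star$, (6) shows that it is

$$
\sum_ap_as_a-m\gamma\le-\frac{\gamma}{2m^2}.
$$

Summing again,

$$
\frac{\gamma}{2m^2}\,\mathbb E[n_\star]\le2(B+m\gamma)+O(H^2).
$$

These bounds do not depend on $n$. The total number of moves is at least $\tau$, so letting $n\to\infty$ proves the claim. ∎

### 7.2 Above the threshold

**Proposition 2 (Exponential upper bound).** If $2\varepsilon>m/(m-1)$, a stationary randomized controller with one-step lookahead satisfies $\mathbb E[\tau]\le Ce^{\theta_1H}$ for every $H$ and every unit-cost instance with $\|V^*\|_\infty\le H$.

*Proof.* Write $\theta=\theta_1$ and $\beta=e^{-2\varepsilon\theta}$. Equation (12) becomes

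$$
e^\theta\Big(\beta+\frac{1-\beta}m\Big)=1. \tag{14}
$$

At $x\ne t$, use the probabilities

$$
p_a=\Big(\frac1m+\frac{\beta}{1-\beta}(1-y_a)\Big)_+,\qquad y_a=\lambda e^{\theta P_aV(x)},
$$

where $\lambda>0$ makes their sum one. Such a $\lambda$ exists by continuity. For each action,

$$
\beta y_a\ge\beta+(1-\beta)(1/m-p_a), \tag{15}
$$

with equality if $p_a>0$. Put $\omega=\sum_a(p_a-1/m)^2=\sum_ap_a^2-1/m$. Using $1/y\ge2-y$ and the equality case of (15),

$$
\sum_a\frac{p_a}{y_a}\ge2-\sum_ap_ay_a=1+\frac{1-\beta}{\beta}\,\omega. \tag{16}
$$

Let $x'$ be the next state, let $Y=e^{\theta(V^*(x)-V^*(x'))}$, and let $b$ be optimal. Since $V^*(x)=1+P_bV^*(x)$, Jensen's inequality and the error bound give

$$
\mathbb E[Y\mid b]\ge e^\theta,\qquad \mathbb E[Y\mid a]\ge e^\theta\beta\,y_b/y_a\quad(a\ne b).
$$

By (14)–(16),

$$
\mathbb E[Y]\ge e^\theta\Big((1-\beta)p_b+\beta y_b\sum_a\frac{p_a}{y_a}\Big)
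\ge1+e^\theta(1-\beta)y_b\,\omega. \tag{17}
$$

Consider the Lyapunov function

$$
L=2e^{\theta H}\big(1-e^{-\theta V^*}\big)-\theta V^* .
$$

As a function of $V^*\in[0,H]$, it vanishes at zero and is increasing. Hence $0\le L\le2e^{\theta H}$. Moreover,

$$
L(x')-L(x)=-\big(2e^{\theta(H-V^*(x))}-1\big)(Y-1)-(Y-1-\ln Y).
$$

The function $u\mapsto e^u-1-u$ is nonnegative and convex, and $\mathbb E[\ln Y\mid b]=\theta$. Since $\mathbb E[Y]\ge1$, it follows that

$$
\mathbb E[L(x')]-L(x)\le-(\mathbb E[Y]-1)-p_b(e^\theta-1-\theta).
$$

If $p_b\ge1/(2m)$, the second term is bounded away from zero. Otherwise $y_b\ge1$ by (15) and $\omega\ge1/(4m^2)$, so (17) bounds the first term away from zero. The drift is therefore at most $-c$ at every nonterminal state. Summing up to $\min\{\tau,n\}$ and letting $n\to\infty$ gives $\mathbb E[\tau]\le2e^{\theta H}/c$. ∎

As an illustration, take two actions and one-step lookahead. For $V^*(x)=20$ and $\varepsilon=0.45$, the bound of [1] is $200$ expected steps, while Corollary 1 gives fewer than $37.2$. At $\varepsilon=1$, the minimax time is $\Theta(H^2)$. At $\varepsilon=3/2$, equation (12) gives $e^{\theta_1}=(1+\sqrt5)/2$, so the minimax time grows as the $H$th power of the golden ratio.

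## 8. Interpretation, scope, and limitations

### 8.1 Why the gain is $1/(m-1)$ steps

On the trees of Section 6, a mistake costs $2\varepsilon$ and uses the full error range for $\ell$ steps. Before making it, a randomized controller guesses correctly an average of

$$
\frac1m+\frac1{m^2}+\dots=\frac1{m-1}
$$

times. Theorem 1 shows that stochastic transitions and overlapping smaller errors cannot force a higher loss rate.

### 8.2 What the controller needs

The reserve-plan controller needs the error bound $\varepsilon$, the finite-horizon values (3), and one of $\ell+2$ modes. It keeps no record of visited states. Countability was used only to define views conveniently. The upper-bound proofs also apply to measurable state spaces with measurable data.

### 8.3 Limitations

For $\ell\ge2$ and $\varepsilon>\varepsilon_c$, we prove exponential growth but do not determine its rate. We do not claim that the additive term $\gamma$ in (8) is optimal, or that memory is necessary to attain $\rho$.

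The lower bounds use large trees whose interior states are never revisited. They do not rule out better guarantees for a fixed number of states. We also assume exact expectations and a uniform error bound. The state-dependent errors and nominal-disturbance approximation treated in [1] are not covered.

## 9. Discussion and conclusions

The constants $2$ and $1/2$ of greedy rollout are the limits, as $m\to\infty$, of the best constants available with one-step information. For each finite action set they can be improved, and Theorems 1 and 2 give the exact improvement at every lookahead depth.

In the minimum-time problem, the threshold $\frac12(\ell+\frac1{m-1})$ applies to all local controllers. Below it, an explicit controller reaches the terminal state within a constant factor of the optimal expected time. Above it, randomization still ensures termination, but every local controller needs expected time exponential in $H$ on some instances.
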